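\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\Z}{\mathbb{Z}}

\title{Freeze-Tag is NP-Hard on Fully Occupied 3D Polycubes,\\ with Nearly Tight Additive Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small\textbf{Abstract}\quad
The Freeze-Tag Problem (FTP) asks how fast one active robot can activate a swarm of frozen ones, when every activated robot helps. Silva proved it NP-Hard in 3D with $L_1$ distance, using groups of robots separated by empty space. We determine how much hardness remains when there is no empty space: the domain is a polycube with $n$ cells, every cell holds exactly one robot, and robots move only inside the polycube. In 3D this problem is NP-Hard to approximate within any additive constant. For some $\gamma>0$, no polynomial algorithm has additive error $\gamma\log\log n$ unless NP has quasi-polynomial algorithms. This is nearly the best possible lower bound, as we give a polynomial algorithm with additive error $O(2^{\log^*n}\log\log n)$. The same two bounds hold unconditionally for the worst-case difference between the optimal makespan and the distance from the source to the farthest cell. In the plane this worst-case difference is exactly $4$, and in each fixed dimension at least four it is $\Omega((\log n)^{1/4})$ for arbitrarily large $n$ and always $O(\log n)$.}

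\medskip
\noindent{\small\textbf{Keywords}\quad Complexity, Hardness of Approximation, Scheduling, Grid Graphs, Swarm Robotics}

\section{Introduction}

In the Freeze-Tag Problem of Arkin et al.\ \cite{Arkin06}, robots are placed in a graph or metric space. One robot is active and the others are frozen. Active robots move at unit speed, and a frozen robot becomes active when an active one reaches it. The time of the last activation is the \emph{makespan}, and its minimum is denoted by $\OPT$. We consider the problem on a \emph{polycube}, a connected set of $n$ points of $\Z^d$, called \emph{cells}, where two cells are adjacent if their $L_1$ distance is one. Every cell is the \emph{home} of exactly one robot, and the robot of the \emph{source} cell $s$ is the active one. In each time step an active robot waits or moves to an adjacent cell of the polycube. Robots may share a cell. This is the usual FTP on an induced grid graph with one robot per vertex. Distances are measured inside the polycube. The largest distance from $s$ to a cell is the \emph{radius} $R$, and clearly $\OPT\ge R$.

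The geometric FTP is NP-Hard in the Euclidean plane \cite{Abel17} and in 3D with $L_p$ distance for $p>1$ \cite{Demaine17}. Silva \cite{Silva23} settled $p=1$ in 3D. Pedrosa and Silva showed that this holds in the strong sense \cite{Pedrosa23} and later announced hardness in the $L_1$ plane \cite{Pedrosa25}. On the positive side, there is an approximation scheme in every fixed dimension \cite{Arkin06}, and in the $L_1$ plane five times the radius always suffices \cite{Bonichon24}. Scaled to integer coordinates, Silva's instances lie in a 3D grid in which almost all vertices are empty. With exactly one robot per vertex, Arkin, Bender and Ge \cite{Arkin03} proved NP-Hardness and gave a constant-factor approximation on general unweighted graphs. Bonichon et al.\ \cite{Bonichon26} proved a variant with return trips hard on unweighted graphs of bounded degree.

On a polycube a gap cannot be enlarged by scaling, since each added unit of length brings one more robot. We show that in 3D it is nevertheless NP-Hard to distinguish $\OPT=R$ from $\OPT\ge R+k$ for every constant $k$. With a quasi-polynomial reduction, $k$ can be of order $\log\log n$ (Section~\ref{sec:red}). No reduction can do much better, because a schedule of makespan $R+O(2^{\log^*n}\log\log n)$ can always be found in polynomial time (Section~\ref{sec:alg}). Nor can such a gap exist in the plane, where $\OPT\le R+4$ (Section~\ref{sec:plane}). Finally, our upper bound fails in 4D, where $\OPT-R$ can be a power of $\log n$ (Section~\ref{sec:four}).

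\section{Reduction}\label{sec:red}

We reduce from the following form of \emph{Vertex Cover}: given a graph $H$ with $3m$ vertices and at least one edge, does it have a vertex cover of size $2m$? This is NP-Complete by the standard reduction from 3SAT, which takes a triangle for each clause and joins contradictory literals (cf.\ \cite{Karp72}). As in \cite{Silva23}, a choice is encoded by which robots are reached slightly earlier, and a constraint by a location that only an early robot can reach in time. As in \cite{Bonichon26}, side paths use up the robots collected along the way. What we add is a gadget that forces a delay even when many robots enter it, so that it can be composed with itself.

Throughout, logarithms are in base two, and the \emph{depth} $\dep(v)$ of a cell is its distance from $s$. Given a schedule, let $t(v)$ be the activation time of the robot of $v$, and let $\delta(v)=t(v)-\dep(v)$ be the \emph{delay} of $v$. An active robot on $v$ at time $t$ has \emph{lag} $t-\dep(v)\ge\delta(v)$. The lag of a robot never decreases.

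A cell $p$ is a \emph{gate} of $v$ if every path from $s$ to $v$ contains $p$. Follow the robot that activates $v$ back to its own activation, then the robot that activated it, and so on. This gives a walk from $s$ to $v$, traversed by active robots between times $0$ and $t(v)$. It passes through every gate $p$ of $v$, so $t(v)\ge t(p)+\dist(p,v)$, that is, $\delta(v)\ge\delta(p)$. If equality holds, the walk contains a shortest path from $p$ to $v$ all of whose cells have delay at most $\delta(p)$.

\begin{lemma}\label{lem:count}
Let $\Sigma$ be a path with $\ell$ edges starting at $p$, and let $C$ be a set of cells outside $\Sigma$. Suppose that every cell of $(\Sigma\cup C)\setminus\{p\}$ has $p$ as a gate and has all its neighbors of smaller depth in $\Sigma$. If at most $U$ robots are on $p$ at time $t(p)$, then at most $U+\ell$ cells of $C$ have delay $\delta(p)$.
\end{lemma}

\begin{proof}
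Suppose a robot is on $v\in(\Sigma\cup C)\setminus\{p\}$ with lag $\delta(p)$ and was active one step earlier. The cell $p$ is a gate of $v$ and of its neighbors, so the lag was then at least $\delta(p)$. Hence the robot came from a cell of smaller depth, which lies in $\Sigma$, and had lag $\delta(p)$ there.

Apply this repeatedly to a robot that activates a cell $c\in C$ of delay $\delta(p)$. It either was on $p$ at time $t(p)$ or has its home in $\Sigma\setminus\{p\}$. Moreover, $c$ is the first cell outside $\Sigma$ that it occupies after time $t(p)$. So different cells $c$ use different robots.
\end{proof}

We describe our polycubes by connected subgraphs $\Gamma$ of the grid, not necessarily induced, whose vertices we call \emph{nodes}. The polycube of $\Gamma$ has a cell $2v$ for each node $v$ and a cell $u+v$ for each edge $uv$. These have zero and one odd coordinates respectively, so the adjacency graph is exactly $\Gamma$ with each edge subdivided once. We identify a node with its cell. Coordinates will refer to $\Gamma$, and depths to the polycube.

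\begin{theorem}\label{thm:red}
There is a constant $\kappa\ge2$ such that, given $H$ as above and an integer $k\ge1$, one can build in time $(2m)^{\kappa^k}$ a polycube in $\Z^3$ with $\OPT=R$ if $H$ has a vertex cover of size $2m$, and $\OPT\ge R+k$ otherwise. This remains true if three extra active robots start on the source.
\end{theorem}

\begin{proof}
We build $\Gamma$ in $k$ stages. Before each stage the graph lies in a half-space $x\le X$. Its nodes on the plane $x=X$ are called \emph{ports}, and their $z$-coordinates differ pairwise by at least $5$. Initially the graph consists of a single port, the source, at the origin.

Let $D$ be the largest depth of a port and $Y$ the largest absolute value of the $y$-coordinate of a port. Put
\[
U=(2(D+k)+1)^3+3,\qquad B=U+6m,\qquad X'=X+3m(B+1)+1.
\]
To each port $p=(X,y_p,z_p)$ we attach a gadget with three kinds of paths.

The \emph{spine} runs from $p$ to $(X'-1,y_p,z_p)$. Its first $3m$ nodes after $p$ are unlabeled. The others form $B$ \emph{blocks} of $3m$ consecutive nodes, and the nodes of each block are labeled with the vertices of $H$.

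Three \emph{legs} leave each labeled node. The \emph{upper} leg takes one step to height $z_p+1$ and then runs in direction $+y$. The \emph{lower} leg takes one step to height $z_p-1$ and then runs in direction $+y$. The \emph{middle} leg runs in direction $-y$ at height $z_p$. The cell that subdivides the first edge of a leg is its \emph{entrance}.

There is one \emph{rail} for each block, each of the three leg types and each edge $ab$ of $H$. Give the rails of all gadgets of this stage distinct numbers $\rho=Y+5,Y+10,\dots$, and let every leg end where $|y|$ equals the largest of these numbers. A rail is parallel to the $x$-axis, and for the upper, lower and middle type respectively it has
\[
(y,z)=(\rho,z_p+2),\qquad(\rho,z_p-2),\qquad(-\rho,z_p+1).
\]
It begins at the smaller of the $x$-coordinates of $a$ and $b$ in its block, and ends at a new port on $x=X'$. Two unit edges parallel to the $z$-axis join it to the legs of $a$ and $b$ of its block and type.

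The paths of a gadget meet only as described. Each gadget stays within heights $z_p\pm2$, so different gadgets are disjoint. The $y$-coordinates of the new ports differ pairwise by at least $5$, so the next stage can start after we exchange the names of $y$ and $z$.

Every cell of the gadget is reached from $p$ by a path that is monotone in each coordinate. Therefore the shortest paths from $p$ to such a cell are exactly the monotone ones. These never pass from a rail to a leg, as that would decrease $|z-z_p|$. Thus the port of a rail for $ab$ has exactly two shortest paths from $p$, through the entrances of the two legs joined to that rail.

After stage $k$, let $n'$ be the number of cells. Extend each of the last ports by a \emph{tail} in direction $+x$ that ends at depth $R=4n'$. The number of cells after a stage is polynomial in $m$, $k$ and the number of cells before it. This gives the claimed time bound.

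\smallskip
$(\implies)$ Suppose $H$ has a vertex cover of size $2m$, and let $p$ be a port with delay zero. Its robot walks along the spine, and every robot activated on the spine joins it. At each node labeled with a vertex of the cover, the group sends one robot into each of the three legs. The group has more than $6m$ robots after the unlabeled nodes. In each block it gains $6m$ robots and sends away $6m$, so it never runs out.

A robot sent into a leg walks to its end. Whenever it activates a node joined to a rail, the robot of that node goes to the port of that rail. Every edge of $H$ is covered, so all new ports have delay zero. By induction the last ports have delay zero, and their robots finish the tails at time $R$. The source robot is free by time $n'$, and it visits all cells outside the tails in at most $2n'$ further steps. Hence $\OPT=R$.

\smallskip
$(\impliedby)$ Suppose some schedule has makespan less than $R+k$, but every vertex cover of $H$ has at least $2m+1$ vertices. Each port is a gate of the end of a tail, so its delay is less than $k$.

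Consider the gadget of a port $p$. Since $t(p)<D+k$, every robot on $p$ at time $t(p)$ started within distance $D+k$ of the source. There are at most $U$ such robots, including the three extra ones. Assume that all new ports of this gadget have delay $\delta(p)$. Then, for each block and type, the legs whose entrances have delay $\delta(p)$ form a vertex cover. Lemma~\ref{lem:count}, applied to the spine and the entrances, gives
\[
3B(2m+1)\le U+6m(B+1).
\]
This says $3B\le U+6m=B$, which is false. So some new port has delay at least $\delta(p)+1$. After $k$ stages we find a port of delay at least $k$, a contradiction.
\end{proof}

\begin{corollary}\label{cor}
On polycubes in $\Z^3$ with one robot per cell, the FTP is NP-Complete, and it is NP-Hard to approximate within any additive constant. Moreover, for some $\gamma>0$:
\begin{enumerate}
\item[(a)] no polynomial algorithm has additive error at most $\gamma\log\log n$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$;
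\item[(b)] there are arbitrarily large instances with $\OPT\ge R+\gamma\log\log n$.
\end{enumerate}
\end{corollary}

\begin{proof}
The problem is in NP because $\OPT\le2n$. For constant $k$ the reduction is polynomial, which proves the first statement. For (a), assume $m$ is large and take $k=\lfloor\log_\kappa\log 2m\rfloor$. The size and the running time are at most $(2m)^{\log 2m}$, so $\log\log n\le4k\log\kappa$. For (b), take $H=K_6$ and let $k$ grow. Then $\log\log n\le1+k\log\kappa$. In both cases $\gamma=1/(5\log\kappa)$ works.
\end{proof}

\section{Algorithm}\label{sec:alg}

Each stage of the reduction raises the size to a constant power and gains one unit of delay. We now show that three dimensions leave little room for anything more economical.

\begin{theorem}\label{thm:alg}
For polycubes in $\Z^3$, a schedule in which every cell has delay $O(2^{\log^*n}\log\log n)$ can be computed in polynomial time. In any other fixed dimension, the same algorithm gives delay $O(\log n)$.
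\end{theorem}

Fix a breadth-first search tree $T$ rooted at $s$. Its degree is at most $\Delta=2d$. Let $e(v)=1$ if $\dep(v)$ is even and $e(v)=0$ otherwise. Let $Z_0$ be the set of all cells. Given $Z_j$, define for $v\in Z_j$, from the leaves upwards,
\[
\out_j(v)=\sum_{\substack{c\in Z_j\\ c\text{ child of }v}}\inn_j(c),\qquad \inn_j(v)=\max\{1,\ \out_j(v)-e(v)\}.
\]
Put $Z_{j+1}=\{v\in Z_j:\out_j(v)\ge2\}$. The \emph{rank} of $v$ is the largest $j$ with $v\in Z_j$. It is a variant of the Horton--Strahler number that accounts for the robots collected along a path. We call a subtree of $T$ a \emph{fan} if it has $m\ge2$ leaves and at most $(\Delta+2)m$ cells. Here a leaf is a cell with no child in the subtree.

\begin{lemma}\label{lem:fan}
Every $v\in Z_{j+1}$ is the root of a fan whose leaves lie in $Z_j$. Consequently all ranks are at most $\log n$.
\end{lemma}

\begin{proof}
Start with $v$ and its children in $Z_j$. While some leaf $u$ has $\inn_j(u)>1$, add its children in $Z_j$. Every such $u$ satisfies $\inn_j(u)=\out_j(u)-e(u)$. So at the end $\out_j(v)=m-h$, where $m$ is the number of leaves and $h$ is the number of inner cells of even depth other than $v$. Thus $h\le m-2$. Each remaining inner cell other than $v$ is a child of $v$ or of one of these $h$ cells. The total is at most $m+(h+1)(\Delta+1)\le(\Delta+2)m$. By induction, the subtree of $T$ below a cell of $Z_j$ has at least $2^j$ cells.
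\end{proof}

\begin{lemma}\label{lem:schedule}
If $v$ has rank $j$ and its robot is available on $v$ with lag $\lambda$, then the robots of the subtree below $v$ can activate that subtree with delay at most $\lambda+4\Delta^2(j+1)$.
\end{lemma}

\begin{proof}
A \emph{tour} from a cell visits its children and grandchildren and returns, in at most $\tau=2\Delta^2$ steps. Robots activated before they are needed simply wait. Let $Q$ consist of $v$ and the descendants joined to it by a path of $T$ inside $Z_j$.

The robot of $v$ makes a tour and then starts a wave that descends $Q$ with lag $\lambda+\tau$. The wave brings $\inn_j(u)$ robots to each $u\in Q\setminus\{v\}$, and the robots of cells of even depth join it. This is feasible because $\out_j(v)\le1$ and $\inn_j(u)+e(u)\ge\out_j(u)$. The robot of each cell of odd depth in $Q\setminus\{v\}$ makes a tour when the wave arrives.

A cell $c\notin Q$ whose parent is in $Q$ is visited by one of these tours, so its robot is available with lag $\lambda+2\tau$. Its rank is less than $j$, and we apply induction to its subtree. For $j=0$ there is no such cell.
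\end{proof}

It remains to bound the rank in 3D. We will descend through a sequence of nested fans. A fan has many leaves in every typical region of its own extent, so a large fan uses up a linear factor of the cubic volume. Two large fans leave only one linear factor for all the smaller fans between them.

\begin{lemma}\label{lem:rank}
In $\Z^3$, the rank $k$ of the source is $O(2^{\log^*n}\log\log n)$.
\end{lemma}

\begin{proof}
Assume $k\ge1$, and fix a fan as in Lemma~\ref{lem:fan} for every $j$ and every $v\in Z_{j+1}$. A fan with $m$ leaves now has at most $8m$ cells. Put $v_0=s$. For $i=1,\dots,k$, let $F_i$ be the fan fixed for $v_{i-1}$ and $j=k-i$, let $m_i$ be its number of leaves, and choose a leaf $v_i$ uniformly at random. Let $x_i=\lfloor\log m_i\rfloor$, so that $1\le x_i\le\log n$. For fixed $i$, the possible values of $v_i$ have disjoint subtrees in $T$, and each determines all earlier choices.

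For an interval $I=[a,b]$ of indices, write $L$ for its number of elements and put
\[
\sigma=\sum_{i\in I}x_i,\qquad y=\max_{i\in I}x_i,\qquad q=\log(CL^6y^2),
\]
where $C$ is a constant chosen below. Call $I$ a \emph{valley} if $1<a\le b<k$ and $y\le\min\{x_{a-1},x_{b+1}\}$. Call $I$ \emph{bad} if $\sigma>3y+q$, or if it is a valley and $\sigma>y+q$.

\smallskip
\emph{Bad intervals are unlikely.} Fix $I$ and an integer $y\ge1$, and let $r=2^y$. We bound the probability that $I$ is bad and has maximum $y$. In that event each $F_i$ with $i\in I$ has fewer than $16r$ cells, so $\dist(v_{a-1},v_b)\le16Lr$. A ball of radius $\rho\ge1$ has at most $(3\rho)^3$ cells.

For the first kind of bad interval, condition on $v_{a-1}$. At most $(48Lr)^3$ values of $v_b$ produce the event, and each has probability at most $2^{-\sigma}<r^{-3}2^{-q}$. The total is at most $48^3L^32^{-q}$.

For the second kind, condition on $v_{a-2}$. This fixes $F=F_{a-1}$ and $m=m_{a-1}$, and we may assume $m\ge r$. Let $W$ be the set of values of $v_b$ that produce the event. Each has probability at most $2^{-\sigma}/m<2^{-q}/(mr)$. Each is also the root of a fan with at least $r$ leaves, so its subtree has at least $r$ cells within distance $r$ of it. This gives $r|W|$ distinct cells within distance $17Lr$ of $F$. A walk around $F$ has length less than $16m$. Taking every $r$-th cell of it, we cover $F$ by at most $17m/r$ balls of radius $r$. Therefore
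\[
r|W|\le\frac{17m}{r}(54Lr)^3,
\]
and the probability is at most $17\cdot54^3L^32^{-q}$.

The two bounds add up to $C'/(CL^3y^2)$ for an absolute constant $C'$. Summing over $y$, the interval $I$ is bad with probability at most $2C'/(CL^3)$. An index lies in at most $L$ intervals of length $L$, so it lies in a bad interval with probability at most $4C'/C$. Take $C=8C'$, and call an index \emph{good} if it lies in no bad interval. We can then fix an outcome with at least $k/2$ good indices.

\smallskip
\emph{Good indices in a valley.} If a valley contains a good index, then $L-1\le\sigma-y\le\log(CL^6y^2)$. This forces $L=O(\log2y)$, and hence
\[
L-1\le\sigma-y\le A\log2y
\]
for a constant $A\ge1$. Deleting one position of the maximum leaves at most two intervals. Both are valleys, with maximum at most $\sigma-y$. Let $g(y)$ be the largest number of good indices in a valley with maximum at most $y$, or zero if there is none. We obtain
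\[
g(y)\le1+A\log2y\qquad\text{and}\qquad g(y)\le1+2g(A\log2y).
\]
For $t\ge4A$ the second inequality gives $g(2At)\le1+2g(2A\log t)$. With the first as the base case, $g(y)=O(2^{\log^*y})$.

\smallskip
\emph{The number of valleys.} If any interval contains a good index, then $L\le\sigma\le3y+\log(CL^6y^2)$, and so $\sigma=O(y)$. Let $a^*$ and $b^*$ be the first and last good indices. Call $i\in[a^*,b^*]$ a \emph{left record} if $x_i$ is the maximum over $[a^*,i]$, and a \emph{right record} if it is the maximum over $[i,b^*]$. If $b$ is the last left record with value in $[Y,2Y)$, the sum over $[a^*,b]$ is $O(Y)$. So only $O(1)$ left records have values in that range, and likewise for right records. Taking $Y=1,2,4,\dots$, there are $O(\log\log n)$ records.

Let $[a,b]\subseteq[a^*,b^*]$ be a maximal interval without records. Its maximum is at most $x_{a-1}$. This is immediate if $a-1$ is a right record. If $a-1$ is a left record, a larger maximum would itself be a left record. Symmetrically, the maximum is at most $x_{b+1}$, so $[a,b]$ is a valley. Hence $k/2\le O(\log\log n)\cdot(1+g(\log n))$.
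\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The sets $Z_j$ and the schedule of Lemma~\ref{lem:schedule}, for $v=s$ and $\lambda=0$, are computable in polynomial time. Lemmas~\ref{lem:fan} and~\ref{lem:rank} bound the rank of $s$.
\end{proof}

\section{The Plane}\label{sec:plane}

The spine of our gadget has more legs than cells. It is known that a tree-shaped polycube can have substantially more leaves than inner cells in 3D, but not in the plane \cite{Blondin17}. The next theorem is the counterpart of this fact for schedules.

\begin{theorem}\label{thm:plane}
Every polycube in $\Z^2$ has $\OPT\le R+4$, and equality occurs for every $R\ge1$. If three extra active robots start on the source, then $\OPT=R$. Schedules meeting these upper bounds can be found in polynomial time.
\end{theorem}

\begin{proof}
Assume $n\ge2$. We choose a breadth-first search tree with care. A cell of depth two with two possible parents is a diagonal neighbor of $s$. Give it the parent that follows it clockwise around $s$. Then, if a child of $s$ has three children, the next of the four positions adjacent to $s$ in clockwise order is not a cell.

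Now suppose a cell $v$ of depth $h\ge2$ has three children. Choose coordinates so that $v=(0,0)$ and its parent is $u=(-1,0)$. Each of $(-1,\pm1)$, if present, is adjacent to $u$ and to a child of $v$, so it has depth $h$. The parent of $u$ is therefore $(-2,0)$. If $w=(-1,1)$ is present, its only possible deeper neighbors are $(0,1)$ and $(-1,2)$. Making $(0,1)$ a child of $w$ then reduces the number of cells with three children. The case of $(-1,-1)$ is symmetric. When no such change is left, every cell of depth at least two with three children is an only child.

For $v\ne s$, let $\nu(v)=2$ if $v$ has three children and $\nu(v)=1$ otherwise. By our choices, the values $\nu$ of the children of $v$ sum to at most $\nu(v)+1$, and those of the children of $s$ sum to at most $4$. So four robots $r_1,\dots,r_4$ on the source can start a wave that brings $\nu(v)$ robots to each $v$ with lag zero. The robots of the leaves never move. We may let $r_1$ walk all the way to a leaf, along $v_1,\dots,v_a$. If $s$ has another child, we may let $r_2$ walk to a leaf along a path $w_1,\dots,w_b$ disjoint from the first.

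Postpone this schedule by four steps. We simulate it with one initial robot, which walks the path of $r_1$ starting at time zero. Let $g_i$ be the robot of $v_i$, and let $g_{a+1}$ be the initial robot, which is free on $v_a$ at time $a$. For $1\le i<a$, the robot $g_{i+2}$ reaches $v_i$ by time $i+4$ and takes over the task of $g_i$. The robots $g_1$ and $g_2$ reach $s$ by times $2$ and $4$. If $s$ has one child, only one robot besides $r_1$ is needed there, and we are done.

Otherwise $g_1$ walks the path of $r_2$ starting at time $2$. For $1\le i<b$, the robot of $w_{i+1}$ reaches $w_i$ at time $i+4$ and takes over the task of the robot of $w_i$. The robot of $w_1$ reaches $s$ at time $4$. It and $g_2$ act as $r_3$ and $r_4$. Thus $\OPT\le R+4$.

For equality, take a cross with four arms of length $R$ and the source at the center. Let $t\ge1$ be the time of the first activation of a frozen robot. Each of the two robots then active can enter at most one further arm before time $t+4$. No other robot can reach $s$ before time $t+3$. So some arm is first entered at time $5$ or later, and its end is not reached before $R+4$.
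\end{proof}

\section{Four Dimensions}\label{sec:four}

With one more dimension there is room for a copy of the whole construction at every node of a spine. Raising the size to a constant power then doubles the delay.

\begin{theorem}\label{thm:four}
There are arbitrarily large polycubes in $\Z^4$, whose adjacency graphs are trees, with $\OPT\ge R+\Omega((\log n)^{1/4})$.
\end{theorem}

\begin{proof}
A \emph{row of size $r$} is a family of disjoint trees $V_i$, $i\in\Z$, in the grid with coordinates $x_1,\dots,x_4$, with the following properties. The tree $V_i$ has at most $r$ nodes, and its root is $(i,0,0,0)$ and has three children. For some $h\ge1$, all the trees lie in $x_2\le h$ and have all their leaves on $x_2=h$.

Fix $J\ge1$ and put
\[
k=2^J-1,\qquad\beta=(2k+1)^4,\qquad r_0=8k\beta,\qquad r_{j+1}=r_j^{10}.
\]
We build a row of size $r_j$ for each \emph{level} $j\le J$. At level $0$, each root carries three paths: a step in direction $+x_2$, a step in $+x_3$ followed by one in $+x_2$, and a step in $+x_4$ followed by one in $+x_2$.

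Given the row of level $j$, let $r=r_j$, $w=3r$ and $m=r^6$. The \emph{class} of a leaf is $(x_1\bmod w,x_3,x_4)$. There are at most $w^3$ classes. Number them from $1$ in nondecreasing order of $x_4$. From a leaf of class $a$ we draw a \emph{wire}, which increases $x_2$ to $h+w^3+1-a$, then $x_4$ to $aw$, and then $x_2$ to $h+w^3+w$. It has at most $2w^4=162r^4$ edges. We continue it in direction $+x_2$ by a \emph{spine} of $m$ further nodes. Of two such paths with equal $x_1$ and $x_3$, the one starting at larger $x_4$ turns earlier and goes farther in $x_4$. So all these paths are disjoint.

On each spine place a congruent copy of $m$ consecutive trees of level $j$. Their roots are the spine nodes, and their direction $+x_2$ is mapped to $+x_3$. Extend their leaves in direction $+x_3$ up to $x_3=w$. These copies lie in $x_2>h+w^3$, so they avoid the old trees and the first two segments of every wire. They meet the line of their own spine only at their roots. They stay within less than $r$ of that line in $x_1$ and $x_4$, while any two spines differ by at least $3r$ in $x_1$ or $x_4$. Thus we obtain disjoint trees, each with at most
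\[
r+r(162r^4+5r^2m)\le r^{10}
\]
nodes. Exchanging $x_2$ and $x_3$ gives the row of level $j+1$.

Take the tree $V_0$ of level $J$, extend its leaves in direction $+x_2$ to the depth of the deepest one, and form its polycube, with the source at the root. Then $n\le4r_J^2$, so $\log n=O(10^JJ)=O(k^4)$. It remains to show that $\OPT\ge R+k$.

Suppose a schedule has makespan less than $R+k$. Delays are nondecreasing down the tree and all leaves have depth $R$, so all delays are less than $k$. For a cell $c\neq s$, let $E(c)$ be the set of robots that step from the parent of $c$ into $c$ with lag less than $k$. A step towards the root adds $2$ to the lag. This has two consequences:
\begin{enumerate}
\item[(i)] If $\pi$ is a downward path from $c$ with $|\pi|$ cells, at most $|E(c)|+\beta|\pi|$ robots are ever on $\pi$ with lag less than $k$. Indeed, such a robot is in $E(c)$ unless its home is in the subtree of $c$, and then its home is within distance $k$ of $\pi$.
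\item[(ii)] Among cells $c$ with pairwise disjoint subtrees, a robot belongs to at most $k$ of the sets $E(c)$.
\end{enumerate}

The \emph{entrances} of a tree of level $j$ are the cells subdividing the three edges at its root. We prove the following by induction on $j$. \emph{If $c$ is an entrance of a tree of level $j$ used in the construction, and $|E(c)|\le r_0$, then some leaf of that tree below $c$ has delay at least $\delta(c)+2^j-1$.}

The case $j=0$ is clear. A tree of level $j+1$ begins with a tree of level $j$, which has a leaf $p$ below $c$ with $\delta(p)\ge\delta(c)+2^j-1$. Write $r=r_j$ and $m=r^6$, and note that $r\ge r_0\ge\max\{\beta,648\}$. By (i), at most $r_0+2r\beta\le3r^2$ robots are on $p$ at time $t(p)$. The trees on the spine that follows $p$ have $3m$ entrances. By Lemma~\ref{lem:count}, applied to the wire and the spine, at most
\[
3r^2+324r^4+2m\le5m/2
\]
of them have delay $\delta(p)$. So at least $m/2$ have larger delay.

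The path from $c$ to the end of this spine has at most $3m$ cells. By (i) and (ii), the sum of $|E(c')|$ over the $3m$ entrances $c'$ is at most $k(r_0+3m\beta)\le4km\beta$. Hence some entrance $c'$ has both $\delta(c')\ge\delta(p)+1$ and $|E(c')|\le8k\beta=r_0$. Applying the induction hypothesis at $c'$, and following the extension of the leaf it gives, we reach a leaf of delay at least $\delta(c)+2^{j+1}-1$. This completes the induction.

Finally, let $c$ be an entrance at the source. The robots of $E(c)$ are on the source before time $k$, so $|E(c)|\le\beta\le r_0$. Some leaf therefore has delay at least $2^J-1=k$, a contradiction.
\end{proof}

\section{Conclusion}

The hardness of the FTP in 3D survives when every cell of the domain holds one robot. Unless NP has quasi-polynomial algorithms, the best additive error achievable there in polynomial time is $\log\log n$, up to a factor $O(2^{\log^*n})$. We do not know whether this factor is necessary. With four active robots on the source, the exact problem is NP-Hard in 3D and polynomial in the plane. With a single active robot, the planar optimum is one of $R,\dots,R+4$, and we leave open whether it can be computed in polynomial time.

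\end{document}
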